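# A Short Proof of Strong Convergence, with the Sharp Step Size, for the Split Common Fixed Point Problem of ϱ-Strictly Pseudononspreading Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao (2013) stated that a viscosity algorithm for the split common fixed point problem of two strictly pseudononspreading mappings converges strongly for every step size $\gamma\in(0,1/\|A\|^2)$. We show that this is false, even on the real line. We give a short, self-contained proof of the same conclusion for the same algorithm under an explicit smaller bound on $\gamma$, without strengthening any other hypothesis. The proof needs no preliminary boundedness lemma and no division into cases. The bound is optimal for constant relaxation parameters. For quasi-nonexpansive mappings the whole original range of $\gamma$ is retained.

## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces, let $A:H_1\to H_2$ be a nonzero bounded linear operator with adjoint $A^*$, and put $\lambda=\|A\|^2$. We write $I$ for the identity, $P_K$ for the metric projection onto a closed convex set $K$, and $\rightharpoonup$ for weak convergence.

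The split feasibility problem of Censor and Elfving [1] asks for $x\in C$ with $Ax\in Q$, where $C$ and $Q$ are closed and convex. A standard method for it is Byrne's CQ algorithm [2]. Censor and Segal [3] replaced $C$ and $Q$ by the fixed point sets of mappings $U:H_1\to H_1$ and $V:H_2\to H_2$. The resulting split common fixed point problem has the solution set

$$\Gamma=\{x\in \operatorname{Fix}U: Ax\in \operatorname{Fix}V\}.$$

In 2010, Moudafi [4] proved weak convergence of the following method for demicontractive mappings, under demiclosedness and suitable bounds on the parameters.

**Algorithm 1.** *Initialization:* choose $x_0\in H_1$.

*Iterative step:* for $n\ge0$, compute

$$z_n=x_n+\gamma A^*(V-I)Ax_n,\qquad x_{n+1}=(1-\omega_n)z_n+\omega_nUz_n.$$

In 2012, Zhao and He [5] obtained strong convergence for quasi-nonexpansive mappings by using a contraction $f$. In 2013, Cao [6] added a strongly monotone operator $B$. We write that method in the form used in the proofs of [6]; see (22), (24) and (32) there.

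**Algorithm 2.** *Initialization:* choose $x_0\in H_1$ and put $T=U\big(I+\gamma A^*(V-I)A\big)$.

*Iterative step:* for $n\ge0$, compute

$$y_n=(1-\omega_n)x_n+\omega_nTx_n,\qquad x_{n+1}=\alpha_n\sigma f(x_n)+(I-\alpha_n\mu B)y_n. \tag{1}$$

The main result of [6], Theorem 14, makes the following assumptions.

- $U$ and $V$ are $\varrho_1$- and $\varrho_2$-strictly pseudononspreading, $U-I$ and $V-I$ are demiclosed at $0$, and $\Gamma\neq\emptyset$.
- $B$ is $\eta$-strongly monotone and $k$-Lipschitz, $f$ is a $\beta$-contraction, $0<\mu<2\eta/k^2$, and $0<\sigma\beta<\mu(\eta-\mu k^2/2)$.
- $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.
- $0<\varrho_i<\omega_n<1/2$ and $\limsup\omega_n<1/2$.
- $0<\gamma\lambda<1$.

It asserts that $\{x_n\}$ converges strongly to the solution of the variational inequality

$$p\in\Gamma,\qquad \langle(\mu B-\sigma f)p,\,z-p\rangle\ge0\quad\text{for all }z\in\Gamma. \tag{2}$$

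**As stated, this assertion is false** (Example 8). We prove it (Theorem 7) with the last assumption replaced by

$$0<\gamma\lambda\le\theta:=\frac{(1-\varrho_2)(1-\varrho_1-\omega)}{1-\omega-\varrho_1\omega},\qquad\text{with }\gamma\lambda<\theta\text{ if }\varrho_1=0, \tag{3}$$

where $\omega<1-\varrho_1$ is an upper bound for $\omega_n$ for large $n$. For example, if $\varrho_1=\varrho_2=\varrho\in(0,1/2)$ and $\omega=1/2$, then (3) reads $0<\gamma\lambda\le1-2\varrho$. Every other assumption is kept or weakened.

Proposition 10 gives a divergent example with $\omega_n\equiv\omega$ for every value of $\gamma\lambda$ above $\theta$, so the correction cannot be made smaller. The corollaries of [6] hold with their full range of step sizes (Section 4).

The usual proof of a theorem of this kind has three stages. It first estimates the contraction constant of $I-\alpha_n\mu B$, as in Yamada [7]. It then proves by induction that the iterates are bounded. Finally, it treats two cases by means of Maingé's lemma [8]. This is the route of [6]. Other treatments move the last stage into a lemma on real sequences; see [9] and [10, Lemma 3.1]. The shortest version known to us keeps the residual, divided by $\alpha_n$, inside the error term and then applies Xu's lemma [11]; see [12, 13], and [14] for a related subsequence argument.

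We borrow that last device and dispense with the first two stages. We expand one square and leave half of the strong monotonicity term inside the error term as well. Any subsequence on which the error stays positive is then automatically bounded. The only outside facts used in the convergence proof are the characterization of projections, Banach's contraction principle, and weak sequential compactness of closed balls.

The quadratic form in Lemma 6 comes from work on products of demicontractions by Cegielski [15] and by Cegielski, Reich and Zalas [16, Lemmas 2.14 and 3.1]. The number $\theta$ is their composition constant in our notation. We prove what we need directly, by using one inequality with two different weights. This also covers equality in (3).

## 2. Preliminaries

We fix the terminology and check that (2) has exactly one solution. Here $H$ is a real Hilbert space and $\varrho\in[0,1)$.

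**Definition 3.** Let $E\subseteq H$, let $S:E\to H$, and put $F=I-S$.

(i) $S$ is *$\varrho$-strictly pseudononspreading* [17] if, for all $x,y\in E$,

$$\|Sx-Sy\|^2\le\|x-y\|^2+\varrho\|Fx-Fy\|^2+2\langle Fx,Fy\rangle.$$

Expanding the left side gives the equivalent condition

$$\Phi(x,y):=2\langle Fx-Fy,x-y\rangle-(1-\varrho)\|Fx-Fy\|^2+2\langle Fx,Fy\rangle\ge0. \tag{4}$$

(ii) $S$ is *$\varrho$-demicontractive* if $\operatorname{Fix}S\ne\emptyset$ and $\|Sx-q\|^2\le\|x-q\|^2+\varrho\|Fx\|^2$ for all $x\in E$ and $q\in\operatorname{Fix}S$. Equivalently,

$$2\langle Fx,x-q\rangle\ge(1-\varrho)\|Fx\|^2. \tag{5}$$

When $\varrho=0$, $S$ is called *quasi-nonexpansive*.

(iii) For $E=H$, $S-I$ is *demiclosed at $0$* if $x_n\rightharpoonup z$ and $Fx_n\to0$ imply $Fz=0$.

An operator $B:H\to H$ is *$\eta$-strongly monotone*, where $\eta>0$, if $\langle Bx-By,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$.

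**Remark 4** (cf. [17]). Let $S:H\to H$ be $\varrho$-strictly pseudononspreading and have a fixed point. Taking $y\in\operatorname{Fix}S$ in (4) gives (5), so $S$ is $\varrho$-demicontractive. If $x_n\rightharpoonup z$ and $Fx_n\to0$, then $0\le\Phi(x_n,z)\to-(1-\varrho)\|Fz\|^2$. Hence $S-I$ is demiclosed at $0$.

The next lemma is standard.

**Lemma 5.** *Let $U$ and $V$ be demicontractive with $\Gamma\ne\emptyset$, and let $G:H_1\to H_1$ be $\kappa$-strongly monotone and $L$-Lipschitz. Then $\Gamma$ is closed and convex, and exactly one $p\in\Gamma$ satisfies $\langle Gp,z-p\rangle\ge0$ for all $z\in\Gamma$. It is characterized by $p=P_\Gamma(I-G)p$.*

*Proof.* For a demicontractive $S$, the points $q$ that satisfy (5) for every $x$ are exactly the fixed points, as the choice $x=q$ shows. Each of these conditions on $q$ is closed and convex. Hence $\operatorname{Fix}U$, $\operatorname{Fix}V$ and $\Gamma$ are closed and convex.

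For any $s>0$, the characterization of projections shows that the variational inequality is equivalent to $p=P_\Gamma(I-sG)p$. For $s=\kappa/L^2$ the mapping $P_\Gamma(I-sG)$ is a contraction, since its Lipschitz constant is at most $(1-2s\kappa+s^2L^2)^{1/2}<1$. ∎

## 3. Main Results

We study Algorithm 2 under the following assumptions.

**(A1)** $U$ and $V$ are $\varrho_1$- and $\varrho_2$-demicontractive, $U-I$ and $V-I$ are demiclosed at $0$, and $\Gamma\ne\emptyset$.

**(A2)** $B:H_1\to H_1$ is $\eta$-strongly monotone and $k$-Lipschitz, $f:H_1\to H_1$ is $\beta$-Lipschitz, and $\mu,\sigma>0$ satisfy $\sigma\beta<\mu\eta$.

**(A3)** $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

**(A4)** $\liminf\omega_n>0$, and $\omega_n\le\omega$ for all large $n$, where $\omega<1-\varrho_1$.

By Remark 4, (A1) holds for any two strictly pseudononspreading mappings with $\Gamma\ne\emptyset$. The hypotheses of [6, Theorem 14] imply (A1)–(A4).

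We first examine the step from $x_n$ to $y_n$.

**Lemma 6.** *Assume (A1), (A4) and (3). Fix $p\in\Gamma$ and put $D_n=\|x_n-p\|^2-\|y_n-p\|^2$. Then $D_n\ge0$ for all large $n$. If $x_n\rightharpoonup z$ and $D_n\to0$ along a subsequence, then $z\in\Gamma$, and $y_n\rightharpoonup z$ along that subsequence.*

*Proof.* Put $a=1-\varrho_1$, $b=(1-\varrho_2)/(\gamma\lambda)$ and $t=(1-\omega)/(a-\omega)\ge1$. Condition (3) gives

$$b-\omega\ge(a-\omega)t^2,\qquad\text{equivalently}\qquad ab\ge1+\frac{\omega\varrho_1^2}{a-\omega}, \tag{6}$$

with strict inequality if $\varrho_1=0$. In particular, $ab>1$. Let

$$w_n=(I-V)Ax_n,\qquad u_n=\gamma A^*w_n,\qquad v_n=(I-U)(x_n-u_n),$$

so that $y_n=x_n-\omega_n(u_n+v_n)$. Applying (5) to $V$ and to $U$, we get

$$2\langle u_n,x_n-p\rangle\ge\gamma(1-\varrho_2)\|w_n\|^2\ge b\|u_n\|^2,\qquad 2\langle v_n,x_n-u_n-p\rangle\ge a\|v_n\|^2. \tag{7}$$

Therefore, for every $r\ge1$,

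$$2\langle ru_n+v_n,x_n-p\rangle\ge q_n:=b\|u_n\|^2+2\langle u_n,v_n\rangle+a\|v_n\|^2. \tag{8}$$

For large $n$, inequality (8) with $r=1$, followed by (6), yields

$$\begin{aligned}
D_n&=2\omega_n\langle u_n+v_n,x_n-p\rangle-\omega_n^2\|u_n+v_n\|^2\\
&\ge\omega_n\big(q_n-\omega\|u_n+v_n\|^2\big)\ \ge\ \omega_n(a-\omega)\|tu_n+v_n\|^2\ \ge\ 0.
\end{aligned}$$

Along the given subsequence we thus have $tu_n+v_n\to0$. Since $ab>1$, the form defining $q_n$ is positive definite, so (8) with $r=t$ gives $u_n\to0$ and $v_n\to0$. Then $w_n\to0$ by (7). Finally, $y_n\rightharpoonup z$, $x_n-u_n\rightharpoonup z$ and $Ax_n\rightharpoonup Az$, so demiclosedness gives $Uz=z$ and $VAz=Az$. ∎

**Theorem 7.** *Assume (A1)–(A4) and (3). For every $x_0\in H_1$, the sequence $\{x_n\}$ of Algorithm 2 converges strongly to the unique solution $p$ of (2), that is, to the unique point with $p=P_\Gamma(I-\mu B+\sigma f)p$.*

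*Proof.* The operator $G=\mu B-\sigma f$ is strongly monotone with constant $\kappa=\mu\eta-\sigma\beta>0$ and Lipschitz with constant $L=\mu k+\sigma\beta$. Let $p$ be the point given by Lemma 5, and put

$$g=Gp,\qquad d_n=\|x_n-p\|,\qquad h_n=\mu By_n-\sigma f(x_n).$$

We consider only large $n$, so that $D_n\geq0$ and $\|y_n-p\|\le d_n$. By (A2),

$$\|h_n\|\le\|g\|+Ld_n,\qquad \langle h_n-g,y_n-p\rangle\ge\mu\eta\,(d_n^2-D_n)-\sigma\beta d_n^2.$$

Since $x_{n+1}-p=(y_n-p)-\alpha_nh_n$, expanding the square gives

$$d_{n+1}^2\le(1-\kappa\alpha_n)d_n^2+\alpha_ne_n, \tag{9}$$

where

$$e_n=2\langle g,p-y_n\rangle+\alpha_n(\|g\|+Ld_n)^2-\kappa d_n^2-\Big(\frac1{\alpha_n}-2\mu\eta\Big)D_n.$$

We claim that $\limsup e_n\le0$. Otherwise there are $\varepsilon>0$ and a subsequence along which

$$\varepsilon+\kappa d_n^2+\Big(\frac1{\alpha_n}-2\mu\eta\Big)D_n\le2\langle g,p-y_n\rangle+\alpha_n(\|g\|+Ld_n)^2. \tag{10}$$

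For large $n$, all terms on the left are nonnegative, and the right side is at most $2\|g\|d_n+2\|g\|^2+\kappa d_n^2/2$. Hence $d_n$ is bounded along the subsequence. The right side of (10) is then bounded too, and $\alpha_n\to0$ forces $D_n\to0$ along the subsequence.

Pass to a further subsequence with $x_n\rightharpoonup z$. By Lemma 6, $z\in\Gamma$ and $y_n\rightharpoonup z$. Now (10) gives $\varepsilon\le2\langle g,p-z\rangle$, which contradicts (2). This proves the claim.

Let $\varepsilon>0$. For large $n$ we have $e_n\le\kappa\varepsilon$ and $\kappa\alpha_n<1$, so (9) gives

$$d_{n+1}^2-\varepsilon\le(1-\kappa\alpha_n)(d_n^2-\varepsilon).$$

Iterating this inequality and using $\sum\alpha_n=\infty$, we obtain $\limsup d_n^2\le\varepsilon$. Thus $x_n\to p$. ∎

The convergence proof is now complete. The rest of this section shows that the change in the step size was necessary.

**Example 8.** Let $H_1=H_2=\mathbb R$ and $A=I$, and put

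$$Ux=x-3\min\{x,0\},\qquad Vx=x-3\max\{x,0\}.$$

The mapping $V$ is an example from [17], and $U$ is its mirror image. For both $F=I-U$ and $F=I-V$ we have

$$(Fx-Fy)(x-y)\ge\tfrac13(Fx-Fy)^2,\qquad Fx\cdot Fy\ge0.$$

By (4), $U$ and $V$ are $\frac13$-strictly pseudononspreading. They are continuous, and $\Gamma=\{0\}$. Take

$$B=I,\quad f=0,\quad \beta=\tfrac14,\quad \mu=\sigma=1,\quad \gamma=\tfrac23,\quad \omega_n=\tfrac25,\quad \alpha_n=\tfrac1{n+2}.$$

All hypotheses of [6, Theorem 14] hold. However, for $x>0$ we have $Tx=U(-x)=2x$. Starting from $x_0=1$, we obtain

$$x_n=\frac{(7/5)^n}{n+1}\longrightarrow\infty.$$

The argument in [6] fails at its inequality (24), which treats $U$ as quasi-nonexpansive, and at its inequality (27), which needs $\gamma\lambda\le1-\varrho_2$.

To obtain examples for every step size above $\theta$, we define the mappings along one orbit and then extend them. The extension follows Minty's approach to Kirszbraun's theorem [18]. We use the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma [19] in the following form. If points $z_1,\dots,z_m$ and closed sets $K_1,\dots,K_m$ in a Euclidean space satisfy $\operatorname{conv}\{z_j:j\in J\}\subseteq\bigcup_{j\in J}K_j$ for every nonempty $J\subseteq\{1,\dots,m\}$, then $\bigcap_jK_j\ne\emptyset$.

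**Lemma 9.** *Let $H$ be finite-dimensional and $\emptyset\ne E\subseteq H$. Every $\varrho$-strictly pseudononspreading mapping $S:E\to H$ has a $\varrho$-strictly pseudononspreading extension to $H$.*

*Proof.* By Zorn's lemma, it suffices to extend $F=I-S$ to one point $x\notin E$. For $y\in E$ put

$$\varphi_y(z)=2\langle z-Fy,x-y\rangle-(1-\varrho)\|z-Fy\|^2+2\langle z,Fy\rangle.$$

The sets $K_y=\{z:\varphi_y(z)\ge0\}$ are compact. For a convex combination $z=\sum_jt_jFy_j$ with $y_j\in E$, expansion gives

$$\sum_jt_j\varphi_{y_j}(z)=\|z\|^2+\frac12\sum_{j,l}t_jt_l\,\Phi(y_j,y_l)\ge0,$$

so $z\in\bigcup_jK_{y_j}$. By the KKM lemma and compactness, all the sets $K_y$ have a common point. Taking this point as $Fx$ preserves (4). ∎

**Proposition 10.** *Let $\varrho_1,\varrho_2\in[0,1)$, $0<\omega<1-\varrho_1$ and $\gamma>\theta$. There are a finite-dimensional space $H_1=H_2$, $\varrho_1$- and $\varrho_2$-strictly pseudononspreading mappings $U$ and $V$ on it with $U0=V0=0$, and a point $x_0$ with the following property. For $A=B=I$, $f=0$, $\mu=\sigma=1$, $\omega_n\equiv\omega$ and any $\{\alpha_n\}$ satisfying (A3), Algorithm 2 gives $\|x_n\|\to\infty$.*

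*Proof.* We make $(1-\omega)I+\omega T$ act on an orbit as a slightly expanding rotation.

*Step 1: scalar multipliers.* Put $a=1-\varrho_1$ and $b=(1-\varrho_2)/\gamma$. Since $\gamma>\theta$, the real quadratic form

$$bu^2+2uv+av^2-\omega(u+v)^2$$

is negative at $(u,v)=\big(1,-(1-\omega)/(a-\omega)\big)$. After a small perturbation and multiplication by a nonzero real number, we find a point where it is negative, $uv\ne0$ and $\omega(u+v)=1$. We can then choose a real $c$ with

$$bu^2<2c<\frac1\omega-2uv-av^2. \tag{11}$$

For an integer $j\ge1$ and small $s>0$, define complex numbers $m_{2j}$ and $m_{1j}$ by

$$\gamma m_{2j}=iujs+cj^2s^2,\qquad 1-\omega+\omega(1-m_{1j})(1-\gamma m_{2j})=(1+s^3)e^{-ijs}. \tag{12}$$

For fixed $j$, Taylor expansion gives

$$m_{1j}=ivjs+\Big(\frac1{2\omega}-c-uv\Big)j^2s^2+O(s^3).$$

As $s\to0$, the ratio $2\operatorname{Re}m_{\ell j}/|m_{\ell j}|^2$ therefore tends to $(1/\omega-2c-2uv)/v^2$ for $\ell=1$ and to $2c\gamma/u^2$ for $\ell=2$. These limits do not depend on $j$. By (11), there is $\delta>0$ such that the $\ell$th limit exceeds $1-\varrho_\ell+\delta$ for $\ell=1,2$.

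*Step 2: the mappings.* Fix an integer $N>1/\delta$ and regard $\mathbb C^N$ as a real Hilbert space. With $j=1,\dots,N$, put

$$M_\ell=\operatorname{diag}(m_{\ell j}),\quad W=\operatorname{diag}(e^{-ijs}),\quad \xi_2=\Big(\tfrac1j\sqrt{1-\tfrac j{N+1}}\Big)_j,\quad \xi_1=(I-\gamma M_2)\xi_2.$$

Let $E_\ell=\{rW^n\xi_\ell:r\ge0,\ n=0,1,2,\dots\}$. As $s\to0$, uniformly in $n$ and $n'$,

$$\langle M_\ell W^n\xi_\ell,M_\ell W^{n'}\xi_\ell\rangle=C_\ell s^2\big(K((n-n')s)+o(1)\big),$$

where $C_1=v^2$, $C_2=u^2/\gamma^2$ and, by Fejér's identity,

$$K(\phi)=\sum_{j=1}^N\Big(1-\frac j{N+1}\Big)\cos j\phi=\frac1{2(N+1)}\Big|\sum_{j=0}^Ne^{ij\phi}\Big|^2-\frac12.$$

Thus $K\ge-1/2$ and $K(0)=N/2$. Since $1/N<\delta$, this and Step 1 allow us to fix $s>0$ so small that the following holds for $\ell=1,2$. For all $x,y\in E_\ell$, the vectors $X=M_\ell x$ and $Y=M_\ell y$ satisfy

$$\langle X,Y\rangle\ge-\delta\|X\|\|Y\|,\qquad 2\langle X-Y,x-y\rangle\ge(1-\varrho_\ell+\delta)\|X-Y\|^2.$$

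For $F=M_\ell$ and $\varrho=\varrho_\ell$, it follows that

$$\Phi(x,y)\ge\delta\|X-Y\|^2+2\langle X,Y\rangle\ge0.$$

The last inequality is clear if $\langle X,Y\rangle\ge0$, and otherwise it follows from $\|X-Y\|^2\ge2\|X\|\|Y\|$.

By Lemma 9, $(I-M_1)|_{E_1}$ and $(I-M_2)|_{E_2}$ extend to $\varrho_1$- and $\varrho_2$-strictly pseudononspreading mappings $U$ and $V$ on $\mathbb C^N$. Both fix $0$.

*Step 3: divergence.* If $x\in E_2$, then $x+\gamma(V-I)x=(I-\gamma M_2)x\in E_1$. Hence (12) gives

$$(1-\omega)x+\omega Tx=(1+s^3)Wx.$$

Starting from $x_0=\xi_2$, the iterates stay in $E_2$ and satisfy $\|x_{n+1}\|=(1-\alpha_n)(1+s^3)\|x_n\|$. Since $\alpha_n<1$ and $\alpha_n\to0$, we get $\|x_n\|\to\infty$. ∎

**Remark 11.** By Remark 4, these mappings also satisfy the demiclosedness hypothesis. Fix $0<\varrho_i<\omega<1/2$, take $\omega_n\equiv\omega$, and fix the value of $\gamma\lambda\in(0,1)$. Theorem 7 and Proposition 10 show that the assertion of [6, Theorem 14] is true for these parameters if and only if $\gamma\lambda\le\theta$.

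## 4. Application to Other Nonlinear Operators

We finish with three situations in which every $\gamma\in(0,1/\lambda)$ is allowed.

**Corollary 12.** *Let $U$ and $V$ be quasi-nonexpansive, with $U-I$ and $V-I$ demiclosed at $0$ and $\Gamma\ne\emptyset$. Assume (A2), (A3), $\gamma\in(0,1/\lambda)$ and $0<\liminf\omega_n\le\limsup\omega_n<1$. Then Algorithm 2 converges strongly to the solution of (2).*

*Proof.* Apply Theorem 7 with $\varrho_1=\varrho_2=0$ and any $\omega\in(\limsup\omega_n,1)$. In this case $\theta=1$. ∎

In particular, [6, Theorem 14] holds with its stated step sizes whenever $U$ and $V$ are also quasi-nonexpansive. For $B=I$, $\mu=\sigma=1$ and a contraction $f$, the limit satisfies $p=P_\Gamma f(p)$, and we recover the theorem of Zhao and He [5].

**Definition 13.** A mapping $S:H\to H$ is *nonspreading* if $2\|Sx-Sy\|^2\le\|Sx-y\|^2+\|Sy-x\|^2$ for all $x,y$. On expansion, this is (4) with $\varrho=0$.

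**Corollary 14.** *Let $U$ and $V$ be nonspreading with $\Gamma\ne\emptyset$, and let the remaining data be as in Corollary 12. Then Algorithm 2 converges strongly to the solution of (2).*

*Proof.* By Remark 4, $U$ and $V$ satisfy the hypotheses of Corollary 12. ∎

Corollaries 12 and 14 contain Corollaries 18–20 of [6]. Finally, every hypothesis of [6, Theorem 14] can be kept if the algorithm is changed slightly instead.

**Corollary 15.** *Assume the hypotheses of [6, Theorem 14] listed in Section 1. If $U$ and $V$ are replaced in Algorithm 2 by $(I+U)/2$ and $(I+V)/2$, then the iterates converge strongly to the solution of (2).*

*Proof.* Let $S$ be $U$ or $V$, with constant $\varrho<1/2$, and let $F=I-S$. For $q\in\operatorname{Fix}S$, inequality (5) gives

$$\big\|x-\tfrac12Fx-q\big\|^2\le\|x-q\|^2-\tfrac14(1-2\varrho)\|Fx\|^2.$$

Thus $(I+S)/2$ is quasi-nonexpansive. Averaging preserves both the fixed point set and demiclosedness, so Corollary 12 applies. ∎
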